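# The Minimax Regret of Learning to Offload under Spatially Correlated Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $K$ machines with finite queues serves mobile requests locally or at a neighbor, and must learn to deny as few as possible. We assume that demand is i.i.d. over time, with an unknown law and arbitrary dependence across machines, and that degrees, buffers and per-slot demands are bounded by constants. We determine the minimax regret over $T$ slots up to powers of $\log T$. For networks laid out in the plane with bounded density and link length, it is $K\min\{T^{2/3},K^{1/4}T^{1/2}\}$, although the dynamics are known and the demand is fully observed. In dimension $d$ the exponent $2/3$ becomes $d/(d+1)$. For networks of treewidth $w$ the regret is $K\min\{T,\sqrt{wT}\}$. The upper bounds are attained by independent clusters of machines, with computation exponential in the cluster size. The lower bounds hold for suitable fixed values of the constants and large enough $K$, $T$ and $w$. They apply to centralized learners with unlimited computation, and are derived from probabilistically checkable proofs.**

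***Index Terms*—Service offloading, minimax regret, distributed learning, graph separators, probabilistically checkable proofs.**

## I. Introduction

A mobile device saves energy by handing a task to a nearby machine, and a congested machine can pass the task to a neighbor. Whether it should do so depends on where the next requests will appear. The machines therefore have to learn the joint distribution of demand while they serve it.

Tekin and van der Schaar [1] posed this learning problem and gave two algorithms. The centralized one allows correlated demand, but its learning time is exponential in the number $K$ of machines. The distributed one uses fixed clusters. It is analyzed for independent, light demand, and its regret per slot is not shown to vanish. This leaves the basic question open: how fast can a large network learn to offload when demand is spatially correlated, and must it be centralized to do so?

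We answer this question for demand that is i.i.d. over time. Up to powers of $\log T$, the minimax regret per machine over $T$ slots is as follows.

| Networks (bounded degree) | Regret per machine |
|---|---|
| along a line | $\sqrt T$ |
| in the plane | $\min\{T^{2/3},\,K^{1/4}\sqrt T\}$ |
| in dimension $d$ | $\min\{T^{d/(d+1)},\,K^{(d-1)/(2d)}\sqrt T\}$ |
| treewidth at most $w$ | $\min\{T,\sqrt{wT}\}$ |
| unrestricted | $\min\{T,\sqrt{KT}\}$ |

The upper bounds hold at every load, with no mixing or weak-coupling assumption on the queues. The lower bounds hold for particular constant values of the model parameters (Theorem 2).

Thus a geographic network can learn at a rate that does not depend on its size, but not at the usual rate $\sqrt T$. A general network can need nearly $K$ slots before its regret per machine and slot falls below a constant. In every row, clusters that grow with time attain the optimal rate.

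For the upper bound, we build value functions by doubling the cluster size and the planning horizon together, and estimate only differences between them. These differences have small variance along the trajectory of any good policy. For the lower bound, we make the machines commit to a codeword and later prove a claim about one bit of its message. Each bit then affects the cost of the whole network, while each observed demand carries information about only one bit.

Section II states the model. Section III gives the algorithm and its regret, and Section IV the lower bounds. Section V discusses related work, and Section VI concludes.

## II. Problem Formulation

We use the model of [1] with one-hop forwarding. The $K$ machines are the vertices of a known undirected graph of maximum degree $\Delta$. In slot $t$, there are $n_i(t)\le n_{\max}$ new requests in the region of machine $i$. After the vector $n(t)$ is observed, each of these requests is assigned to $i$, assigned to a neighbor of $i$, or denied.

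If machine $i$ has queue length $x_i(t)$ and is assigned $a_i(t)$ requests, then
$$x_i(t)+a_i(t)\le L,\qquad x_i(t+1)=(x_i(t)+a_i(t)-c)^+ .$$
The limit $L$ represents the delay constraint, and the integer $c\ge1$ is the processing capacity. Queues start empty. The number of denials in slot $t$ is $e(t)$.

### A. Assumptions on the Demand and the Network

*Assumption 1:* The vectors $n(1),n(2),\dots$ are independent, with a common unknown law $\mu$ on $\{0,\dots,n_{\max}\}^K$.

Nothing is assumed about dependence between regions. The Markov dependence and drift allowed in [1] are not treated here.

A network is *$d$-dimensional* if its machines can be placed at points of $\mathbb Z^d$, at most $\kappa$ per point, so that linked machines differ by at most one in each coordinate. Links may cross. Unless stated otherwise, constants may depend on $c,L,n_{\max},\Delta,d,\kappa$, and on nothing else.

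### B. Definition of Regret

Let $\mathrm{OPT}_T(\mu)$ be the least expected number of denials in $T$ slots for a centralized online policy that knows $\mu$. The regret of a possibly randomized learner is
$$R_T=\mathbb E\sum_{t=1}^T e(t)-\mathrm{OPT}_T(\mu).$$
Unlike [1], we do not divide by $T$. Write
$$\mathcal R_d(K,T)=K\min\{T^{d/(d+1)},\,K^{(d-1)/(2d)}\sqrt T\}.$$

## III. Online Hierarchical Service Offloading

### A. Value Functions and Certificates

The *problem on* a set $S$ of machines keeps only the machines and regions of $S$. Let $\mathcal V_S$ be the set of functions on $\{0,\dots,L\}^S$ satisfying
$$0\le V(x+\mathbf 1_i)-V(x)\le1,$$
where $\mathbf 1_i$ is a unit vector. This set is convex and closed under finite-valued pointwise infima. Its members have oscillation at most $L|S|$. Define
$$Q_V(x,n)=\min\{e+V(x')\},\qquad \bar Q_V(x)=\mathbb E_{n\sim\mu}Q_V(x,n).$$
The minimum is over feasible actions, with $e$ denials and next state $x'$. The map $V\mapsto Q_V$ is monotone and concave, and commutes with adding constants.

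A pair $(V,g)$ with $V\in\mathcal V_S$ is a *certificate* if $\bar Q_V\ge V+g$.

*Lemma 1:*

(a) If $V\in\mathcal V_S$, then $Q_V(\cdot,n)\in\mathcal V_S$.

(b) There are $h\in\mathcal V_S$ and $g^*_S$ with $\bar Q_h=h+g_S^*$. Every certificate has $g\le g^*_S$. Under any policy on $S$, run between bounded stopping times, $\mathbb E\sum_t(e(t)-g_S^*)\ge-L|S|$.

(c) Let $S$ be partitioned into sets $S_a$, with $z$ links between different sets. If $V=\sum_aV_a$ with $V_a\in\mathcal V_{S_a}$, then both $\sum_aQ_{V_a}-Q_V$ and $\sum_ag^*_{S_a}-g^*_S$ lie in $[0,2n_{\max}z]$.

*Proof:* (a) An action feasible at $x+\mathbf 1_i$ is feasible at $x$, and leads to a state that is no larger. An action feasible at $x$ either remains feasible at $x+\mathbf 1_i$, raising the next state by at most $\mathbf 1_i$, or becomes feasible after one more denial, with the same next state.

(b) Apply Brouwer's theorem to $V\mapsto\bar Q_V-\bar Q_V(0)$ on $\{V\in\mathcal V_S:V(0)=0\}$. Iterating $V\mapsto \bar Q_V$ shows that $\bar Q_V\ge V+g$ implies $g\le g_S^*$, and that $\bar Q_V\le V+g$ implies $g\ge g_S^*$. The last claim holds because $\sum_{u<t}(e(u)-g^*_S)+h(x(t))$ is a submartingale.

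(c) Actions on the parts form an action on $S$. Conversely, an action on $S$ sends at most $2n_{\max}z$ requests between parts, and denying these does not raise the next state. This proves the first claim. The second follows by taking the $V_a$ from (b) and using the two implications above. ∎

The next lemma concerns a policy on a set that contains $S$. Let $x_t$ be the state restricted to $S$, and let $e^S_t$ count the requests from $S$ that are not admitted within $S$. Requests from outside only raise the queues of $S$. Hence
$$e_t^S+V(x_{t+1})\ge Q_V(x_t,n(t))\quad\text{for all }V\in\mathcal V_S. \tag{1}$$

*Lemma 2:* Let $(V,g)$ and $(V',g)$ be certificates on $S$, and let $V-V'$ have oscillation at most $R$. Put $v(x)=\mathrm{Var}_n[Q_V(x,n)-Q_{V'}(x,n)]$. Let $t_0\le t_1$ be bounded random times such that the event $t_0\le t<t_1$ is decided before $n(t)$ is seen. Then
$$\mathbb E\sum_{t_0\le t<t_1}v(x_t)\le R^2+2R\,\mathbb E\Big[\sum_{t_0\le t<t_1}(e^S_t-g)+V'(x_{t_1})-V'(x_{t_0})\Big].$$

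*Proof:* Add a constant to $V$ so that $\phi=V-V'$ takes values in $[0,R]$. Then so do $\psi_t=(Q_V-Q_{V'})(x_t,n(t))$ and its conditional mean $\bar\psi_t$. Define
$$\alpha_t=e_t^S+V'(x_{t+1})-Q_{V'}(x_t,n(t))\ge0,\qquad \beta_t=\bar Q_{V'}(x_t)-V'(x_t)-g\ge0 .$$
By (1), $\psi_t\le\phi(x_{t+1})+\alpha_t$. Since $(V,g)$ is a certificate, $\bar\psi_t\ge\phi(x_t)-\beta_t$. Therefore
$$\psi_t^2-\bar\psi_t^2\le\phi(x_{t+1})^2-\phi(x_t)^2+2R(\alpha_t+\beta_t).$$
The left side has conditional mean $v(x_t)$. The sum $\alpha_t+\beta_t$ has the same conditional mean as $e^S_t-g+V'(x_{t+1})-V'(x_t)$. Sum over $t$. ∎

### B. The Hierarchical Service Offloading Algorithm (HSO)

Add isolated machines without demand so that $K$ is a power of two. For a power of two $b$, a *$(b,J)$-hierarchy* is a sequence of nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of the machines with two properties:

- Each cluster of $\mathcal P_j$ has size $s_j=\min\{K,b2^j\}$. For $j\ge1$ it therefore has one or two *children* in $\mathcal P_{j-1}$.
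- At most $b$ links join two children of the same cluster.

With $A=\max\{L,2n_{\max}\}$, set
$$B_j=As_j,\qquad \epsilon_j=2^{-j}B_j,\qquad \delta_j=6\epsilon_j,\qquad H_j=2^{j+3}.$$

HSO works in rounds $(N,2N]$ for $N=1,2,4,\dots$, and uses the first $N$ demand vectors as samples. In a round it uses a hierarchy with $J\ge1$ and
$$C_2\,b\,4^J\log^5(2N)\le N. \tag{2}$$
The hierarchy is specified in the proof of Theorem 1. If there is none, and in the first slot, HSO acts arbitrarily.

Let $\Lambda=C\log(2N)$, and let $m$ be the least power of two above $C_1b\Lambda4^JJ^2$. The constants $C,C_1,C_2$ are chosen large, in this order.

Let $Z(x,n)$ be a function on a cluster $S$ with values in an interval of known length $R$. From $m'\ge2$ fresh samples, the empirical Bernstein inequalities [2] give a lower confidence bound $\mathrm{lcb}_{m'}(Z)$. For each $x$, with probability $1-O(e^{-|S|\Lambda})$,
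$$0\le\mathbb E_nZ(x,n)-\mathrm{lcb}_{m'}(Z)(x)\le O\Big(\sqrt{\frac{\mathrm{Var}_nZ(x,n)\,|S|\Lambda}{m'}}+\frac{R|S|\Lambda}{m'}\Big). \tag{3}$$

The algorithm is given in Fig. 1. There $\tau(k)$ is the largest power of two dividing $k$, and $[\cdot]_0^{\delta}$ is truncation to $[0,\delta]$. Successive estimates use disjoint batches, but clusters of the same level share batches. The total is $O(J^2m)$ samples, which is at most $N$ by (2).

> **Hierarchical Service Offloading (one round):**
>
> 1: for $S\in\mathcal P_0$: $\;V^S=0$, $\;g^S=0$, $\;U^S=\mathrm{lcb}_m(Q_{V^S})$
>
> 2: for $j=1,\dots,J$ and $S\in\mathcal P_j$, with children $S'$, $H=H_j$, $\delta=\delta_j$:
>
> 3: $\quad V_0=\sum V^{S'}$, $\;g_0=\sum g^{S'}-\epsilon_j$
>
> 4: $\quad U_0=\sum U^{S'}+\mathrm{lcb}_m\big(Q_{V_0}-\sum Q_{V^{S'}}\big)$
>
> 5: $\quad$ for $k=1,\dots,H$:
>
> 6: $\qquad V_k=$ the least member of $\mathcal V_S$ above $V_{k-1}+[U_{k-1}-g_0-V_{k-1}]_0^\delta$
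>
> 7: $\qquad U_k=U_{k-\tau(k)}+\mathrm{lcb}_{m\tau(k)/H}\big(Q_{V_k}-Q_{V_{k-\tau(k)}}\big)$
>
> 8: $\quad V^S=\frac1H\sum_{k=0}^{H-1}V_k$, $\;g^S=g_0+\frac1H\min_x(V_H-V_0)(x)$
>
> 9: $\quad U^S=U_0+\mathrm{lcb}_m(Q_{V^S}-Q_{V_0})$
>
> 10: each $S\in\mathcal P_J$ plays episodes until the round ends

Fig. 1. Pseudocode for HSO.

We always have $V_{k-1}\le V_k\le V_{k-1}+\delta$. Together with Lemma 1(c), this shows that the ranges $R$ in lines 1, 4, 7 and 9 can be taken to be $\epsilon_0$, $\epsilon_j$, $\tau(k)\delta$ and $H\delta=48B_j$.

An *episode* on $S$ starts from the current state with a counter $k=H$, and ends when $k=0$. At state $x$ it does one of two things:

- If $V_k(x)=V_{k-1}(x)+\delta$, it *skips*: it decreases $k$ by one, and no time passes.
- Otherwise it *moves*: it observes the next demand $n$, takes an action attaining $Q_{V_{k-1}}(x,n)$, and decreases $k$ by one.

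If an episode has no moves, the cluster acts arbitrarily for one slot. Only the top level plays episodes, but the proof uses them at every level.

*Lemma 3:* Fix a cluster of $\mathcal P_J$. With probability at least $1-1/N$ over the samples, the following hold for every $j$ and every $S\in\mathcal P_j$ inside it.

(a) $(V^S,g^S)$ is a certificate, $U^S\le\bar Q_{V^S}$, and $g_S^*-g^S\le\epsilon_j$.

(b) If $j\ge1$, an episode from any state has at least $H_j/2$ moves in expectation, and satisfies $\mathbb E\sum_t(e(t)-g_S^*)\le3B_j$.

*Proof:* Each estimated function is determined before its batch is used. There are $O(J2^J)$ estimates, each on $(L+1)^{|S|}$ states. By a union bound, (3) holds for all of them with probability at least $1-1/N$. Fix such samples. All expectations below are over new demands.

We use induction on $j$. The case $j=0$ holds because $g^*_S\le n_{\max}s_0$. Let $j\ge1$, and drop the subscript from $B,\epsilon,\delta,H$.

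*Step 1: certificates.* By Lemma 1(c) and induction, $(V_0,g_0)$ is a certificate and
$$g_S^*-g_0\le3\epsilon. \tag{4}$$
The estimated differences telescope, so $\omega_k:=\bar Q_{V_k}-U_k\ge0$. Likewise $U^S\le\bar Q_{V^S}$.

Suppose that $(V_{k-1},g_0)$ is a certificate. Then $\bar Q_{V_{k-1}}-g_0$ belongs to $\mathcal V_S$ and lies above the function in line 6. Hence
$$V_k+g_0\le\bar Q_{V_{k-1}}\le\bar Q_{V_k},$$
so every $(V_k,g_0)$ is a certificate. By concavity,
$$\bar Q_{V^S}\ge V^S+g_0+(V_H-V_0)/H\ge V^S+g^S.$$
In particular, $\lambda:=g^S-g_0\le3\epsilon$.

*Step 2: the cost of an episode.* If the episode moves at $(k,x)$, the upper truncation in line 6 is inactive at $x$. Thus
$$\bar Q_{V_{k-1}}(x)\le V_k(x)+g_0+\omega_{k-1}(x).$$
Call $\omega_{k-1}(x)$ the *error* of this move. Consider the part of the episode in which the counter falls from $k''$ to $k'$. Summing over its moves and skips gives
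$$\mathbb E\Big[\sum(e(t)-g_0)+\delta\cdot\#\text{skips}+V_{k'}(x_{\rm end})\Big]\le\mathbb E\Big[V_{k''}(x_{\rm start})+\sum\text{errors}\Big]. \tag{5}$$
Let $W$ be the expected total error of the whole episode. We have $V_H(x)-V_0(y)\le\lambda H+2B$ for all $x,y$, and the moves and skips number $H$ in total. Since $\delta-\lambda\ge3\epsilon$,
$$\mathbb E\sum(e(t)-g^S)+3\epsilon\,\mathbb E\,\#\text{skips}\le2B+W. \tag{6}$$

*Step 3: the total error.* Put $\eta=\sqrt{b\Lambda4^J/m}$. Then $s_i\Lambda H/m\le8\eta^2$ for $i\le j$. The function $\omega_k$ is the sum of the errors (3) of the estimates that make up $U_k$. We split these into $O(J)$ groups, and show that each group contributes $O(\eta(B+W))$ to $W$.

*(i) Line 1 or 4, at a level $i\le j$.* There are $s_j/s_i$ clusters and at most $H$ moves. Each error is $O(\epsilon_i\sqrt{s_i\Lambda/m})$. The total is $O(B2^{j-i}\sqrt{s_i\Lambda/m})=O(\eta B)$.

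*(ii) Line 9, at a level $1\le i<j$.* Let $S'$ range over the level-$i$ clusters in $S$, and let $g_0^{S'}$ be their constants from line 3. At most $\sum_{l>i}B2^{-l}$ requests per slot pass between these clusters. By this fact, (4) and Lemma 1(c),
$$\sum_{S'}e_t^{S'}\le e(t)+2^{-i}B,\qquad \sum_{S'}g_0^{S'}\ge g_S^*-3\cdot2^{-i}B .$$
The two functions compared in line 9 are both certificates with constant $g_0^{S'}$. Apply Lemma 2 over the whole episode with $R=48B_i$, and use (6) and $g^S\le g_S^*$. The expected sum of the variances, over all $S'$ and all moves, is
$$O\big(s_i(B+W+H2^{-i}B)\big)=O\big(s_i2^{j-i}(B+W)\big).$$
By Cauchy–Schwarz, the first terms of (3) contribute
$$O\Big(\sqrt{\frac{s_jH}{s_i}\cdot s_i2^{j-i}(B+W)\cdot\frac{s_i\Lambda}m}\Big)=O(\eta(B+W)),$$
since $s_i2^{-i}\le b$. The second terms contribute $O(BHs_i\Lambda/m)=O(\eta^2B)$.

*(iii) Line 7 on $S$ itself, for one value of $\tau$.* The estimate with index $a$, where $\tau(a)=\tau$, occurs in $U_k$ exactly when $a\le k<a+\tau$. It is therefore used while the counter falls from $a+\tau$ to $a$. These windows are disjoint. Let $W_a$ be the expected total error in this window, and put $R=\tau\delta$. By (5) and $V_{a+\tau}\le V_a+R$,
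$$\mathbb E\Big[\sum(e(t)-g_0)+V_a(x_{\rm end})-V_a(x_{\rm start})\Big]\le R+W_a.$$
Lemma 2 with $V'=V_a$ bounds the expected sum of variances in the window by $3R^2+2RW_a$. Over all windows this is at most $R(3H\delta+2W)$. The batches have size $m\tau/H$, so the group contributes
$$O\Big(\sqrt{H\delta(3H\delta+2W)\frac{s_j\Lambda H}{m}}+H\delta\,\frac{s_j\Lambda H}m\Big)=O(\eta(B+W)).$$

Altogether $W\le O(J\eta)(B+W)$. For large $C_1$ this gives $W\le B$.

*Step 4: conclusion.* By (6) and Lemma 1(b),
$$(g_S^*-g^S)\,\mathbb E\,\#\text{moves}+3\epsilon\,\mathbb E\,\#\text{skips}\le4B=H\epsilon/2.$$
Hence $\mathbb E\,\#\text{moves}\ge H/2$ and $g_S^*-g^S\le\epsilon$. The cost bound in (b) follows from (6). ∎

*Theorem 1:* Under Assumption 1, for every $\mu$ and $T\ge2$, HSO has regret

(a) $O(\mathcal R_d(K,T)\log^3T)$ on every $d$-dimensional network;

(b) $O(K\min\{T,\sqrt{wT}\log^3T\})$ on every network of treewidth at most $w$, where $w\ge1$.

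*Proof:* We use two standard bisection bounds. Any set of $s$ machines can be halved by cutting $O(s^{1-1/d})$ links in case (a), and $O(w\log s)$ links in case (b). They follow from the separator theorems in [3] and [4] by the usual recursion [5]. For $d=1$, cut at the median position. Halve the network recursively to obtain the partitions.

In case (a), let $b$ be a large constant times $\min\{2^{J(d-1)},K^{1-1/d}\}$. In case (b), let $b$ be a large constant times $w\log(2N)$. Round $b$ up to a power of two, and take the largest $J$ satisfying (2). In both cases we obtain a $(b,J)$-hierarchy. Summing the bisection bounds over the sizes above $s_J$ shows that $O(K2^{-J})$ links join different clusters of $\mathcal P_J$.

Consider a cluster $S\in\mathcal P_J$ for which Lemma 3 holds. In expectation it starts at most $2(N+H_J)/H_J$ episodes in the round. Each exceeds $g_S^*$ per slot by at most $3B_J$ in total, in expectation. Cutting off the last episode costs at most $B_J$, by Lemma 1(b). Failure of Lemma 3 costs $O(|S|)$ in expectation.

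By Lemma 1(c), the expected denials in the round therefore exceed the optimal rate of the whole network by $O(KN2^{-J})$ in total. The choice of $J$ gives
$$KN2^{-J}=O\big(\mathcal R_d(K,N)\log^3(2N)\big)\quad\text{or}\quad O\big(K\sqrt{wN}\log^3(2N)\big).$$
If no $J\ge1$ satisfies (2), these expressions are $\Omega(KN)$, and they bound the cost of the round trivially. Sum over rounds, and use Lemma 1(b) to bound $\mathrm{OPT}_T$ from below. ∎

A cluster uses only its own queues and demands. In dimension $d$ it has $O(T^{d/(d+1)})$ machines, whatever the value of $K$.

## IV. Lower Bounds on the Regret

In this section $c=1$ and $L=n_{\max}=2$. Between slots a machine is either *free* or *busy*, with queue length 0 or 1.

### A. Request Classes

It is convenient to work with *classes*. A class has a list of machines, and produces at most one request per slot. That request can be assigned only to a machine on the list.

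Classes can be simulated in the model of Section II. Give the original machines no demand. For each class add two linked machines $h,h'$, and link $h$ to the machines on the list. The requests of the class appear in the region of $h$. Two requests appear in the region of $h'$ in every slot.

Any policy for the classes can be copied by giving one request of $h'$ to each new machine. Conversely, $h$ and $h'$ together admit at most $2T+2$ requests in $T$ slots. Hence the class requests placed on them exceed the denied requests of $h'$ by at most two. A regret lower bound for the classes thus transfers with a loss of two per class.

The degree is bounded if lists have bounded length and each machine is on boundedly many lists. The network is $d$-dimensional if, in addition, the original machines have bounded density and each list lies in a unit cube.

### B. A Constraint System That Measures Distance

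We use two published results.

*Codes [6].* There is an absolute $\rho>0$ such that every message length has a systematic binary linear code with constant rate, relative distance at least $\rho$, and an encoding circuit of linear size.

*Short proofs of proximity ([7, Section 9], building on [8]).* For every $\zeta>0$ there is $\varepsilon>0$ with the following property. If $\mathcal Y\subseteq\{0,1\}^a$ is recognized by a circuit of size $s\ge a$, there are $O(s\log^{O(1)}s)$ constraints of bounded arity, on the $a$ input bits and on auxiliary bits, such that:

- every input in $\mathcal Y$ has an extension satisfying all constraints;
- for an input at Hamming distance more than $\zeta a$ from $\mathcal Y$, every extension violates at least an $\varepsilon$ fraction of them.

*Lemma 4:* Fix $\zeta>0$. For every $p\ge1$ there are $M=O(p\log^{O(1)}(2p))$, linear codes $\mathrm{Enc}:\mathbb F_2^p\to\mathbb F_2^M$ and $\mathrm{Enc}':\mathbb F_2^{p+1}\to\mathbb F_2^M$ of distance at least $\rho M$, and $O(M)$ constraints on $O(M)$ bits $z$, with the following properties. Constraints have bounded arity, and each bit occurs in boundedly many. There are $2M$ distinguished bits, called *ports*. For
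$$\mathcal Y=\{(\mathrm{Enc}(u),\mathrm{Enc}'(v,o)):\langle u,v\rangle=o\}$$
and every $y\in\mathbb F_2^{2M}$,
$$\mathrm{dist}(y,\mathcal Y)-2\zeta M\le\min_z\big[\mathrm{viol}(z)+\mathrm{dist}(y,\mathrm{ports}(z))\big]\le\mathrm{dist}(y,\mathcal Y). \tag{7}$$
Here $\mathrm{viol}$ counts violated constraints, and constants depend only on $\zeta$.

*Proof:* Take the code above for $p+1$ message bits, and its subcode with last message bit zero. The corresponding set $\mathcal Y$ has $a=O(p)$ input bits and a circuit of size $O(p)$. Take its proof of proximity, and repeat the list of constraints if necessary so that their number is $m_0\ge a$.

We reduce degrees as in [9]. Replace each bit by one copy per occurrence. Give each input bit $\lceil m_0/a\rceil$ further copies, which are the ports. Repeat each coordinate of the two codes equally often, so that $m_0\le2M\le2m_0$. Join the copies of each bit by equality constraints along a bounded-degree multigraph with edge expansion at least one.

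Suppose that $z$ violates $k$ of the resulting constraints. The number of copies that disagree with their majority is at most the number of violated equalities. Hence the majority assignment violates at most $k$ original constraints. If $k<\varepsilon m_0$, it follows that $\mathrm{dist}(\mathrm{ports}(z),\mathcal Y)\le k+2\zeta M$.

Now repeat every constraint $\lceil2/\varepsilon\rceil$ times. If $k\ge\varepsilon m_0$, then $\mathrm{viol}(z)\ge2M$. In both cases $\mathrm{viol}(z)\ge\mathrm{dist}(\mathrm{ports}(z),\mathcal Y)-2\zeta M$. The triangle inequality gives the lower bound in (7). For the upper bound, use a satisfying extension of the member of $\mathcal Y$ nearest to $y$. ∎

### C. The Network and Its Demand

**Queries.** A *query* is a triple $\xi=(r,v,o)\in\mathbb F_2^p\times\mathbb F_2^p\times\mathbb F_2$. Under the unbiased law $\nu$, the vector $r$ is uniform and independent of $(v,o)$. With probability $3/4$ we have $(v,o)=0$. Otherwise $v=\mathbf 1_i$, with $i$ and $o$ uniform and independent.

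Let $\sigma\in\mathbb F_2^p$ be a secret and $0<\gamma\le1/2$. The law $\nu_\sigma$ multiplies the probability of $(r,\mathbf 1_i,o)$ by $1+\gamma(-1)^{\sigma_i+r_i+o}$. This changes neither the marginal law of $r$ nor that of $(v,o)$.

**Machines.** There are $M$ *commit pairs* of machines, and one *proof pair* for each bit of $z$. The machines of a pair are numbered 0 and 1. The pair represents the value $\alpha$ when only machine $\alpha$ is busy.

A *clause* is a set of these machines together with a private *key* machine. There are three kinds:

1. For $j\le M$ and $\alpha,\beta\in\mathbb F_2$, the *link clause* $(j,\alpha,\beta)$ contains machine $\alpha$ of commit pair $j$ and machine $\beta$ of port $j$. Its key is *active* for $\xi$ if $\alpha+\beta\ne\mathrm{Enc}(r)_j$.
2. For $j\le M$ and $\beta\in\mathbb F_2$, a clause contains machine $\beta$ of port $M+j$. Its key is active if $\beta\ne\mathrm{Enc}'(v,o)_j$.
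3. For each constraint and each assignment violating it, a clause contains the machines representing that assignment. Its key is always active.

All these machines are called *memory*. Let $\mathcal K(\xi)$ be the set of active keys. Each key depends on $r$ alone or on $(v,o)$ alone, so
$$\text{each key is active with the same probability under }\nu\text{ and }\nu_\sigma. \tag{8}$$

Clauses of the last two kinds are *ordinary*. Color them with $\chi$ colors so that clauses of one color involve disjoint pairs.

**Demand.** Let $q$ be a small constant and $\theta=q/\chi$. A *hold* is a request that lists a single memory machine. A machine that admits only its hold keeps its state. Every slot independently has one of the following types. The *extra* requests list the pair, key or clause shown.

| Type | Probability | Holds | One extra request for |
|---|---|---|---|
| reset | $\theta$ | none | nothing |
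| commit | $q\theta$ | commit machines | each commit pair |
| query $\xi$ | $q\theta\,\nu_\sigma(\xi)$ | all memory | each proof pair and each active key |
| link test | $4q\theta$ | all memory | clause $(j,\alpha_j,\beta_j)$ for each $j$ |
| color test | $q\theta$ per color | all memory | each clause of that color |
| quiet | the remainder | all memory | nothing |

In a link test, the bits $\alpha_j,\beta_j$ are independent and uniform. Call this demand law $\mu_\sigma$. Let $\mu$ be the same law with $\nu$ in place of $\nu_\sigma$.

This is the *direct system*. It has $O(M)$ machines and bounded degree, and we can take $\chi=O(1)$.

**Layout in dimension $d$.** Place the memory in a cube of side $\ell=\lceil M^{1/d}\rceil$, with $O(1)$ machines per point. Put the two machines of each pair at one point. Put commit pair $j$, port $j$ and the four corresponding link keys at one point. Only the ordinary clauses are now nonlocal.

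For each machine in an ordinary clause, choose an independent uniform point of the cube, as in [10]. Route a path from the key to that point and then to the machine, correcting one coordinate at a time. The path has $2d$ straight segments. For each position in a clause and each segment number, provide a *layer* with one *relay* machine at every point. Run each segment in its own layer.

A given line in direction $a$ of one layer can be used by $O(\ell^a)$ first halves of paths, each with probability $\ell^{1-a}$. Second halves are symmetric. By Chernoff's bound and a union bound, the points can be chosen so that every line is used by $O(\ell)$ clauses. We can therefore color with $\chi=O(\ell)$ colors so that clauses of one color share neither a pair nor a relay.

Replace the extra request of an ordinary clause by the following requests:

- one request listing the first relays of its paths;
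- for each relay on these paths, one request listing that relay alone, and one listing the relay and the next machine on the path.

This is the *routed system*. It has $O(M)$ machines and is $d$-dimensional. A clause with $k$ relays receives $2k+1$ requests, so one of them must reach the memory or be denied. Conversely, one request can be delivered to any chosen machine of the clause while each relay receives exactly two.

### D. The Value of a Commitment

In this subsection, $O(\cdot)$ may depend on $\zeta$ and $d$, but not on $q$. We write $\pm y$ for an error of at most $C_0y$, where $C_0$ is absolute. We first choose $\zeta$ small, and then choose $q$ so small that every $O(q)$ below is at most $\zeta$.

Identify a state with its set $X$ of busy machines. Let $F(X)$ and $F_\sigma(X)$ be the least expected numbers of denials before the next reset, under $\mu$ and $\mu_\sigma$. As in Lemma 1(a), these functions are monotone and 1-Lipschitz.

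They are also *$O(q)$-Lipschitz in each memory machine*. Indeed, a system with one more busy memory machine can imitate the other system with at most one more denial. That denial occurs only if an extra request lists the machine before the reset, which has probability $O(q)$.

It follows that an optimal policy never denies a request that a memory machine could still admit. We may also assume that it never denies a hold, since it can deny the competing extra request instead. In a query slot, therefore,
$$Q_F(X,\xi)=|X\cap\mathcal K(\xi)|+\#\{\text{proof pairs contained in }X\}+G(X,\xi). \tag{9}$$
Here $G$ is the minimum of $F$ over the possible next states. It is $O(q)$-Lipschitz in each memory machine, and it does not depend on the relays.

For $x\in\mathbb F_2^M$, write $x$ also for the state in which the commit pairs represent $x$ and all other machines are free. Define
$$\Phi(x,\xi)=\mathrm{dist}\big((x+\mathrm{Enc}(r),\mathrm{Enc}'(v,o)),\mathcal Y\big).$$
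Let $\Psi(x)$ and $\Psi_\sigma(x)$ be its means under $\nu$ and $\nu_\sigma$.

*Lemma 5:* In both systems, for all $x\in\mathbb F_2^M$,
$$F(x)=q^2\Psi(x)+\text{const}\pm\zeta q^2M, \tag{10}$$
$$F_\sigma(x)-F(x)=q^2(\Psi_\sigma-\Psi)(x)\pm\gamma\zeta q^2M. \tag{11}$$

*Proof:* Steps 1 and 2 concern the direct system, with any admissible coloring.

*Step 1: after a query.* From state $x$, a query $\xi$ leads to a state $X$ consisting of $x$, the keys $\mathcal K(\xi)$, and any chosen assignment $z$. The number of clauses contained in $X$ is the bracket in (7), with $y=(x+\mathrm{Enc}(r),\mathrm{Enc}'(v,o))$. Call this number $k$, and put $k'(\xi)=\mathbb E_{\xi'\sim\nu}|\mathcal K(\xi)\cap\mathcal K(\xi')|$.

Until the next reset or commit, every extra request whose list is contained in $X$ is denied. Hence $F(X)\ge q(k+k')/(1+q)$.

A policy that admits whenever possible denies any other extra request only if its list meets that of an earlier extra request. The expected number of such pairs before the reset is $O(q^2M)$. Hence $F(X)\le q(k+k')+O(q^2M)$. Minimizing over $z$ gives
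$$Q_F(x,\xi)=q\Phi(x,\xi)+qk'(\xi)+\text{const}\pm\zeta qM. \tag{12}$$

*Step 2: before a query.* Start from $x$ and wait for the first reset, commit or query. Each of the last two comes first with probability $q'=q/(1+2q)$. By monotonicity,
$$F(x)\ge q'\big[Q_F(x,\text{commit})+\mathbb E_\nu Q_F(x,\xi)\big]. \tag{13}$$
The first term does not depend on $x$, since a second commit fills every commit pair and frees all other machines.

For the reverse bound, answer each test during the wait with a free proof machine if possible, otherwise with the key if possible, and otherwise with a denial. A given proof pair is involved in at least $a$ tests with probability $(O(q))^a$. Filling a key or a whole proof pair takes two tests of some pair, and a denial takes three.

In expectation, the wait therefore causes $O(q^3M)$ denials. It leaves $O(qM)$ additional busy machines, among which are $O(q^2M)$ keys and full pairs. By (9), these raise the value of a query by $O(q^2M)$. They do not affect the value of a commit. So (13) is an equality up to $O(q^3M)$, and (12) gives (10).

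*Step 3: relays.* Let $Y_t$ be the set of relays used in slot $t$, and let $Y=\sum_t|Y_t\cap Y_{t-1}|$, summed until the reset. A direct policy can be copied in the routed system with exactly $Y$ more denials, one for each relay used in two consecutive slots.

Conversely, from a routed policy form a direct one as follows. For each tested ordinary clause, keep one of the requests delivered to memory, and deny if there is none. Copy all other decisions. In a color test with no adjacent color test, the routed policy denies at least as many requests as the direct one.

Now consider a run of consecutive color tests. Let $f_t$ be the number of relays of $Y_t$ that are free after slot $t$, with $f_t=0$ just before the run. At least $|Y_t\cap Y_{t-1}|-f_{t-1}$ relays of $Y_t$ start slot $t$ busy. Counting requests shows that the denials in slot $t$ number at least
$$|Y_t\cap Y_{t-1}|+f_t-f_{t-1}-O(\#\text{clauses tested}).$$
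The terms $f_t-f_{t-1}$ have a nonnegative sum over the run.

A slot is a color test with probability $q^2$. So the expected number of clauses tested in runs of length at least two, before the reset, is $O(q^3M)$. Thus, on states with all relays free, the routed and direct values of $F$ differ by $\mathbb EY+O(q^3M)$. Since $\mathbb EY$ does not depend on the state, (10) and (12) hold in both systems.

*Step 4: the bias.* Put
$$f(X)=q\theta\sum_\xi(\nu_\sigma-\nu)(\xi)\,Q_F(X,\xi).$$
By (8), the first two terms of (9) do not contribute. Hence $f$ is $O(\gamma q^2\theta)$-Lipschitz in the memory, and independent of the relays. By (8) and (12),
$$f(x)/\theta=q^2(\Psi_\sigma-\Psi)(x)\pm\gamma\zeta q^2M.$$

Sum the Bellman equation for $F$ along a trajectory with demand $\mu_\sigma$, up to and including the reset slot. This shows that $F_\sigma(x)-F(x)$ is at most $\mathbb E\sum_tf(X_t)$ under the policy optimal for $\mu$. It is at least the same expression under the policy optimal for $\mu_\sigma$.

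Under either policy, a slot that is not a reset changes $O(q\theta M)$ memory machines in expectation. Both expressions therefore equal
$$\frac{f(x)}\theta+O(\gamma q^2\theta)\sum_{t\ge0}(1-\theta)^t\,t\,q\theta M=\frac{f(x)}\theta+O(\gamma q^3M).$$
This proves (11). ∎

Let $\mathrm{Enc}(u(x))$ be a codeword nearest to $x$, with ties broken by a fixed rule. Let $D(x)$ be its distance from $x$. The next lemma shows that a commitment costs a fixed amount for each bit of the secret that it gets wrong.

*Lemma 6:* For every $x\in\mathbb F_2^M$,
$$F_\sigma(x)-\min_{x'\in\mathbb F_2^M}F_\sigma(x')\ge\gamma q^2M\Big(\frac{\rho\,\mathrm{dist}(u(x),\sigma)}{4p}-C_0\zeta\Big).$$

*Proof:* Fix $u\in\mathbb F_2^p$. Exchange the machines of commit pair $j$ whenever $\mathrm{Enc}(u)_j=1$, and relabel the link clauses accordingly. This maps the query $(r,v,o)$ to $(r+u,v,o)$ and preserves $\mu$. Hence, exactly,
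$$F(x+\mathrm{Enc}(u))=F(x).$$
We can therefore choose a minimizer $x^*$ of $F$ over $\mathbb F_2^M$ for which $\mathrm{Enc}(\sigma)$ is a nearest codeword.

The function $\Phi$ is 1-Lipschitz in $x$, and equals $D(x)$ when $(v,o)=0$. Also, $\Psi$ is constant on codewords. Thus $\Psi(x)\ge\Psi(0)+D(x)/2$. By (10),
$$F(x)-F(x^*)\ge q^2\big(D(x)/2-C_0\zeta M\big). \tag{14}$$
In particular, $D(x^*)\le2C_0\zeta M$.

At $x=\mathrm{Enc}(u)$ and $v=\mathbf 1_i$, the value of $\Phi$ is zero if $u_i+r_i=o$, and at least $\rho M$ otherwise. Consequently
$$(\Psi_\sigma-\Psi)(\mathrm{Enc}(u))=-\frac\gamma{4p}\sum_i(-1)^{u_i+\sigma_i}\phi_i,$$
where $\phi_i\ge\rho M/2$ does not depend on $u$, because $r$ is uniform. Since $\Psi_\sigma-\Psi$ is $(\gamma/4)$-Lipschitz, (11) gives
$$F_\sigma(x)-F_\sigma(x^*)\ge F(x)-F(x^*)+\gamma q^2\Big(\frac{\rho M\,\mathrm{dist}(u(x),\sigma)}{4p}-\frac{D(x)}4-C_0\zeta M\Big).$$
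The difference $F(x)-F(x^*)$ is nonnegative, so it is at least $\gamma$ times the right side of (14). This absorbs the term $D(x)/4$. ∎

### E. The Regret Bound

*Theorem 2:* Fix $d\ge1$, and let $c=1$ and $L=n_{\max}=2$. There are constants $\Delta,\kappa,a,K_0$ such that the following hold for all $K,T\ge K_0$.

(a) There is a $d$-dimensional network of $K$ machines on which every learner, for some law satisfying Assumption 1, has
$$R_T\ge\mathcal R_d(K,T)/\log^aT.$$

(b) For $K_0\le w\le K$, there is a network of $K$ machines, with degree at most $\Delta$ and treewidth at most $w$, on which every learner, for some such law, has
$$R_T\ge K\min\{T,\sqrt{wT}\}/\log^aT.$$

*Proof:* Choose $\zeta$ so that $C_0\zeta\le\rho/32$ in Lemma 6, and then fix $q$. Consider first one copy of either system. Draw $\sigma$ uniformly, and put
$$\gamma=\tfrac12\min\{1,\sqrt{p/(\theta T)}\}.$$

Under $\mu_\sigma$ we have $\bar Q_{F_\sigma}=F_\sigma+g$, where $g=\theta F_\sigma(\emptyset)$. Telescoping gives
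$$R_T\ge\sum_{t\le T}\mathbb E\big[e(t)+F_\sigma(X_{t+1})-Q_{F_\sigma}(X_t,n(t))\big]-O(M). \tag{15}$$
Every bracket is nonnegative.

Let $\mathcal A_t$ be the event that slot $t$ is a commit, and that there has been no commit or link test since the last reset, or since the start if there has been no reset. Its probability is at least $q\theta/2$, and does not depend on $\sigma$.

On $\mathcal A_t$ the commit machines are free, and the learner can reach any state $x\in\mathbb F_2^M$ without denials. If it leaves a pair empty, it has denied a request there, and completing the pair raises $F_\sigma$ by less than one. So its action determines some $x$ for which the bracket in (15) is at least $F_\sigma(x)-\min_{x'}F_\sigma(x')$.

Flipping one bit of $\sigma$ changes the law of a query by at most $\gamma^2/p$ in Kullback–Leibler divergence. Given $\mathcal A_t$, the expected number of earlier queries is at most $\theta T$. Actions do not affect the demand. The divergence between the two conditional laws of the history is therefore at most $1/4$.

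By Pinsker's inequality, each bit of $u(x)$ differs from that of $\sigma$ with conditional probability at least $1/4$. By Lemma 6, the bracket has conditional mean at least $\gamma q^2M\rho/32$. Averaged over $\sigma$, the regret on one copy is thus $\Omega(M\gamma\theta T)-O(M)$.

Convert the system to a network as in Section IV-A, and take as many disjoint copies as fit in $K$ machines. Give all copies the same demand in each slot, and leave the remaining machines isolated and without demand. The copies reveal no additional information, and their regrets add. If at least one copy fits, then for some $\sigma$,
$$R_T\ge\Omega\Big(K\min\Big\{\frac T\chi,\sqrt{\frac{pT}\chi}\Big\}\Big)-O(K). \tag{16}$$

Given a size $s$ above a constant, Lemma 4 allows $p\ge s/\log^{O(1)}s$ with at most $s$ machines per copy.

For (a), use the routed system with $s=\min\{K,T^{d/(d+1)}\}$. Then $\chi=O(s^{1/d})$, and the minimum in (16) is at least $\sqrt{s^{1-1/d}T}/\log^{O(1)}T$.

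For (b), use the direct system with $s=\min\{w,T\}$ and $\chi=O(1)$. Each component has at most $w$ machines, so the treewidth is at most $w$. In both cases the term $O(K)$ is absorbed for large $T$. ∎

Theorems 1 and 2 give the table in Section I, whose last row is the case $w=K$. Taking $p\ge T$ and $\chi=O(1)$ in (16) gives slightly more. On some bounded-degree networks, every learner has worst-case regret $\Omega(KT)$ for all $K_0\le T\le K/\log^{O(1)}K$.

Spatial correlation is necessary for these lower bounds. For $V\in\mathcal V_S$, the function $Q_V(x,\cdot)$ is 1-Lipschitz in $\ell_1$. If the regions are independent, replacing $\mu$ by the product of its empirical marginals from $N$ samples changes all the functions $\bar Q_V$ uniformly by $O(K/\sqrt N)$ in expectation. Acting optimally for this product law then gives regret $O(K\sqrt T)$ on every network.

## V. Related Work

The closest work is [1], from which we take the model and the idea of independent clusters. Table I compares the guarantees.

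| y = yes, n = no | Centralized [1] | Distributed [1] | HSO |
|---|---|---|---|
| spatially correlated demand | y | n | y |
| any load | y | n | y |
| regret per machine independent of $K$ | n | y | y, for fixed $d$ or $w$ |
| matching lower bound, up to logarithms | n | n | y |
| time-varying demand | y | y | n |

TABLE I. Comparison with the algorithms of [1].

Our problem is a Markov decision process with exogenous inputs [11], [12]. Recent work gives PAC bounds for tabular models of this kind [13], and sample bounds for metrical task systems with i.i.d. requests that grow linearly with the number of states [14]. Here that number is exponential in $K$. Even a bound that grows with its logarithm, applied cluster by cluster, gives only $KT^{3/4}$ in the plane.

Results on factored and networked control [15]–[17] use transitions that factor over sites, and in the networked case also a decay of influence between sites. Correlated demand does not factor, and we assume no such decay. We know of no earlier minimax regret bound for these problems whose exponent is determined by the dimension of the network.

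HSO builds on several ideas from planning with samples. Bounding the total variance along a trajectory follows [18], and Lemma 2 is a version for the difference of two certificates. Estimating differences of value functions, with monotone iterates, follows [19]. Truncated updates appear in [20], and recursive estimation for the average-cost criterion in [21]. The dyadic indexing in line 7 is that of continual counting [22]. The new step is to combine these along a hierarchy in both space and time, so that the cost of estimation depends on the separator size instead of the cluster size.

Encoding bits and clauses by servers and requests is familiar from the computational hardness of online matching [23], which also relies on probabilistically checkable proofs. Theorem 2 uses such proofs for a different purpose: its conclusion is information-theoretic and needs no complexity assumption. Its last step is Assouad's method.

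## VI. Conclusion

For i.i.d. demand with arbitrary spatial correlation, we determined the minimax regret of service offloading, up to logarithmic factors, in each fixed dimension and for treewidth above a constant. Growing clusters attain these rates. The computation in HSO is exponential in the cluster size, and we make no claim that the rates can be attained efficiently. The corresponding rates for Markov or drifting demand are not determined here.
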